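\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Short Convergence Proofs for Dual Averaging Methods in
Decentralized Constrained Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit two methods of Liu, Shi, Li and Du for smooth convex constrained
optimization over a network: decentralized dual averaging (DDA) and its
accelerated variant (ADDA). For DDA, we give a short proof of their
$\mathcal{O}(1/t)$ theorem, with the stated step-size condition and constants.
Each error is measured by its Euclidean norm over the whole run, which reduces
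the analysis to three scalar inequalities. No matrix recursion, matrix power or
convolution estimate is needed. The argument also closes a gap in the original
proof and yields the same rate for the objective value at every agent.
For ADDA, we give a short proof of the rate
$\mathcal{O}(1)\big(\frac{1}{t^2}+\frac{1}{t(1-\beta)^2}\big)$ for every
positive step size, where $\beta$ is the second largest singular value of the
mixing matrix. The explicit bounds originally printed for ADDA are false without
three corrections, as a two-agent example shows. Our bounds imply the corrected
ones.
\end{abstract}

\section{Introduction}

Suppose that $n$ agents, linked by a communication network, wish to solve
\begin{equation}\label{problem}
\min_{x\in\mathcal{X}}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},
\end{equation}
where the smooth convex function $f_i$ is known only to agent $i$ and the set
$\mathcal{X}\subseteq\mathbb{R}^m$ is known to all.

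\textbf{For unconstrained problems}, the agents can use a constant step size if
they track the mean gradient by dynamic average consensus \cite{zhu}. Qu and Li
\cite{quli} obtained an $\mathcal{O}(1/t)$ rate by iterating a linear system of
inequalities for the errors, and Xu et al.\ \cite{xu} worked with sums of squared
errors. Nedi\'c, Olshevsky and Shi \cite{nos} introduced a small-gain analysis,
in which norms of entire error sequences are bounded by one another. They used
exponentially weighted maximum norms to treat strongly convex problems. Later
analyses such as \cite{koloskova,lilin} assume smoothness on all of
$\mathbb{R}^m$. A convenient tool in that setting, the lower bound on the
linearization error by a squared gradient difference, can fail for functions that
are smooth and convex only on a subset \cite{drori}. We do not use it.

\textbf{For constrained problems}, Duchi, Agarwal and Wainwright \cite{duchi}
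decentralized Nesterov's dual averaging \cite{nesterov} and proved an
$\mathcal{O}(1/\sqrt t)$ rate. Liu, Shi, Li and Du \cite{source} combined it with
gradient tracking to reach $\mathcal{O}(1/t)$, and also proposed an accelerated
variant.\footnote{All statements and numbers quoted from \cite{source} refer to
its arXiv text.} Their $\mathcal{O}(1/t)$ proof derives a recursion governed by a
$2\times2$ matrix, computes the powers of that matrix, and sums the resulting
convolutions with a lemma from \cite{xu}. The precursor \cite{precursor} follows
the same route, and the extension to random networks \cite{stochastic} is also
built on such a matrix.

This machinery estimates the error at each time, although the theorem uses only
the total. \emph{Can the total be bounded directly, at no cost in the step size
or the constants?} It can, and our contributions are as follows.
\begin{itemize}
\item We prove the DDA theorem \cite[Theorem~1]{source} in full by a small-gain
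argument in the unweighted $\ell_2$ norm. The proof covers the whole stated range
of step sizes, which the original argument does not. It also gives an
$\mathcal{O}(1/t)$ objective rate at each agent in the presence of constraints.
\item We prove the ADDA rate of \cite[Theorem~2]{source} by summing the
tracking errors directly, with no restriction on the step size. The explicit
inequalities printed in that theorem cannot be proved as they stand. We give a
counterexample and prove a strengthening of their corrected form.
\end{itemize}

The small-gain viewpoint is borrowed from \cite{nos} and the auxiliary sequence
from \cite{duchi}. Treating the mean of the local gradients as an inexact gradient
follows \cite{devolder,quli}. The descent step for DDA is that of \cite{source},
and the one for ADDA is the usual argument for accelerated methods; see
\cite{cohen,devolder}. What is new here is the treatment of the network errors
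and the recovery of the stated constants. No convergence lemma is taken from
these works without proof.

\emph{Notation}: $\norm{\cdot}$ is the Euclidean norm and $\one\in\mathbb{R}^n$
is the vector of ones. For local vectors $x_1,\dots,x_n\in\mathbb{R}^m$, we write
$\mathbf{x}$ for their stack, $\bar x$ for their mean, and
$\bar{\mathbf{x}}=\one\otimes\bar x$. The map
$\Pi\mathbf{x}=\mathbf{x}-\bar{\mathbf{x}}$ is an orthogonal projection. The stack
of the gradients $\nabla f_i(x_i)$ is denoted by $\nabla F(\mathbf{x})$.

\section{Preliminaries}

\subsection{Basic Setup}

The set $\mathcal{X}$ is closed and convex, and Problem \eqref{problem} has a
solution $x^*$.

\begin{assumption}\label{as:f}
Each $f_i$ is convex and continuously differentiable on $\mathcal{X}$, and
$\nabla f_i$ is $L$-Lipschitz on $\mathcal{X}$, where $L>0$.
\end{assumption}

Linearize $f_i$ at $x_i$, and bound $f_i(y)$ from above by smoothness and
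$f_i(y')$ from below by convexity. Averaging over $i$ gives, for
$y,y'\in\mathcal{X}$ and $\mathbf{x}\in\mathcal{X}^n$,
\begin{equation}\label{threepoint}
f(y)-f(y')\le\Big\langle\frac1n\sum_{i=1}^n\nabla f_i(x_i),\,y-y'\Big\rangle
+\frac{L}{2n}\norm{\one\otimes y-\mathbf{x}}^2 .
\end{equation}

\subsection{Communication Network}

One round of communication multiplies a stacked vector by
$\mathbf{P}=P\otimes I$, where $P\in[0,1]^{n\times n}$ holds the weights that the
agents assign to themselves and their neighbors.

\begin{assumption}\label{as:P}
$P$ is doubly stochastic, and its second largest singular value satisfies
$\beta<1$.
\end{assumption}

This holds for the connected networks with positive self-weights considered in
\cite{source}. Multiplication by $\mathbf{P}$ then preserves means, commutes with
$\Pi$, and satisfies
\begin{equation}\label{contraction}
\norm{\mathbf{P}\Pi\mathbf{x}}\le\beta\norm{\Pi\mathbf{x}} .
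\end{equation}

\subsection{Centralized Dual Averaging}

Let $d$ be differentiable and $1$-strongly convex on $\mathcal{X}$, with minimizer
$x^{(0)}$ and $d(x^{(0)})=0$. Dual averaging maps a weighted sum of gradients
$\zeta$ to the point
\[
\nabla d^*(-\zeta)=\argmin_{x\in\mathcal{X}}\{\ip{\zeta}{x}+d(x)\}.
\]
We need two standard facts about this map (see \cite{nesterov} and
\cite[Lemmas~1 and~6]{source}).

\begin{lemma}\label{lem:da}
The map $\nabla d^*$ is $1$-Lipschitz. Moreover, if $\zeta^{(0)}=0$ and
$p^{(\tau)}=\nabla d^*(-\zeta^{(\tau)})$ for $0\le\tau\le t$, then
\begin{equation}\label{da}
\sum_{\tau=1}^t\ip{\zeta^{(\tau)}-\zeta^{(\tau-1)}}{p^{(\tau)}-x^*}
\le d(x^*)-\frac12\sum_{\tau=1}^t\norm{p^{(\tau)}-p^{(\tau-1)}}^2 .
\end{equation}
\end{lemma}

\begin{proof}
For $p=\nabla d^*(-\zeta)$ and $x\in\mathcal{X}$, strong convexity gives
\begin{equation}\label{growth}
\ip{\zeta}{p-x}\le d(x)-d(p)-\tfrac12\norm{p-x}^2 .
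\end{equation}
If $p'=\nabla d^*(-\zeta')$, two copies of \eqref{growth} add up to
$\norm{p-p'}^2\le\ip{\zeta'-\zeta}{p-p'}$, which proves the first claim. The left
side of \eqref{da} equals
$\ip{\zeta^{(t)}}{p^{(t)}-x^*}
+\sum_{\tau=1}^t\ip{\zeta^{(\tau-1)}}{p^{(\tau-1)}-p^{(\tau)}}$.
Apply \eqref{growth} to each term; the values of $d$ telescope.
\end{proof}

\section{Algorithms and Convergence Results}

Both algorithms are those of \cite{source}. They start from
$\mathbf{x}^{(0)}=\one\otimes x^{(0)}$, and the initial disagreement among the
gradients is
\[
\pi:=\norm{\Pi\nabla F(\mathbf{x}^{(0)})}.
\]

\subsection{Decentralized Dual Averaging}

Given $a>0$, DDA sets $\mathbf{z}^{(0)}=0$ and
$\mathbf{s}^{(0)}=\nabla F(\mathbf{x}^{(0)})$, and for $t\ge1$ computes
\begin{equation}\label{dda}
\begin{aligned}
\mathbf{z}^{(t)}&=\mathbf{P}\big(\mathbf{z}^{(t-1)}+\mathbf{s}^{(t-1)}\big),\\
x_i^{(t)}&=\nabla d^*(-az_i^{(t)}),\qquad i=1,\dots,n,\\
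\mathbf{s}^{(t)}&=\mathbf{P}\mathbf{s}^{(t-1)}
+\nabla F(\mathbf{x}^{(t)})-\nabla F(\mathbf{x}^{(t-1)}).
\end{aligned}
\end{equation}
Define the auxiliary points and the running averages
\[
y^{(t)}=\nabla d^*(-a\bar z^{(t)}),\qquad
\tilde y^{(t)}=\frac1t\sum_{\tau=1}^ty^{(\tau)},\qquad
\tilde x_i^{(t)}=\frac1t\sum_{\tau=1}^tx_i^{(\tau)} .
\]
The constants in \cite{source} are expressed through the spectral radius $\rho$ of
\[
\mathbf{M}=\begin{bmatrix}\beta&\beta\\ aL(\beta+1)&\beta(aL+1)\end{bmatrix}.
\]

\begin{theorem}\label{thm:dda}
Let Assumptions \ref{as:f} and \ref{as:P} hold, and let
\begin{equation}\label{stepsize}
\frac1a>2L\max\Big\{\frac{\beta}{(1-\beta)^2},\,1+\nu\Big\},
\qquad\text{where }\ \nu:=\frac{8}{9(1-\rho^2)} .
\end{equation}
Put
\[
C:=d(x^*)+\frac{a\nu\pi^2}{nL},\qquad
\gamma:=\frac12-aL(1+\nu),\qquad
D:=\nu\Big(\frac{nC}{\gamma}+\frac{\pi^2}{L^2}\Big).
\]
Then, for every $t\ge1$,
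\begin{equation}\label{ddarate}
f(\tilde y^{(t)})-f(x^*)\le\frac{C}{at}
\qquad\text{and}\qquad
\sum_{i=1}^n\norm{\tilde x_i^{(t)}-\tilde y^{(t)}}^2\le\frac Dt .
\end{equation}
\end{theorem}

\begin{proof}
See Appendix \ref{app:dda}.
\end{proof}

\textbf{i) Comparison with the original statement.} The condition
\eqref{stepsize} and the constants $C$ and $\gamma$ are exactly those of
\cite[Theorem~1]{source}. The constant $D$ there is at least as large as ours,
because it multiplies $nC/\gamma$ by $8/(9(1-\rho)^2)\ge\nu$.

\textbf{ii) Comparison with the original proof.} The consensus estimate
\cite[Lemma~5]{source} has the coefficient $8/(9(1-\rho)^2)$, but the descent step
there uses it with the smaller coefficient $\nu$. That argument therefore requires
$(1-\rho)^2$ in place of $1-\rho^2$ in \eqref{stepsize}. The conditions in
\cite{precursor,stochastic} also have this more restrictive form. Inequality
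\eqref{consensus} below shows that the smaller coefficient is valid.

\textbf{iii) An explicit step size.} The matrix $\mathbf{M}$ plays no part in our
analysis of the iterates. The proof gives \eqref{ddarate} for any number
$\nu\ge2\kappa^2$ that satisfies the inequality in \eqref{stepsize}, where
\begin{equation}\label{kappa}
\kappa:=\frac{aL\beta}{(1-\beta)^2-2aL\beta}.
\end{equation}
For example, $a\le(1-\beta)^2/(4L)$ gives $\kappa\le1/2$. One may then take
$\nu=1/2$, for which $\gamma\ge1/8$.

\medskip
The objective value at the agents' own averages is bounded in \cite{source} only
for $\mathcal{X}=\mathbb{R}^m$. Whether the rate persists under constraints or a
nonsmooth regularizer was asked in \cite[after Corollary~2]{stochastic}. For
constraints and a fixed network, it does.

\begin{corollary}\label{cor:local}
Under the hypotheses of Theorem \ref{thm:dda}, for every $t\ge1$,
\[
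\sum_{i=1}^n\big(f(\tilde x_i^{(t)})-f(x^*)\big)
\le\frac{nd(x^*)+4D+nC/\gamma}{at}.
\]
\end{corollary}

\begin{proof}
See Appendix \ref{app:local}.
\end{proof}

\subsection{Accelerated Decentralized Dual Averaging}

Given $a>0$, let $a_t=a(t+1)$ and $A_t=\sum_{\tau=1}^ta_\tau=at(t+3)/2$, so that
$A_0=0$. ADDA sets $\mathbf{v}^{(0)}=\mathbf{w}^{(0)}=\mathbf{x}^{(0)}$, and for
$t\ge1$ computes
\begin{equation}\label{adda}
\begin{aligned}
A_t\mathbf{u}^{(t)}&=A_{t-1}\mathbf{P}\mathbf{v}^{(t-1)}+a_t\mathbf{w}^{(t-1)},\\
\mathbf{q}^{(t)}&=\mathbf{P}\mathbf{q}^{(t-1)}
+\nabla F(\mathbf{u}^{(t)})-\nabla F(\mathbf{u}^{(t-1)}),\\
w_i^{(t)}&=\nabla d^*\Big(-\sum_{\tau=1}^ta_\tau q_i^{(\tau)}\Big),
\qquad i=1,\dots,n,\\
A_t\mathbf{v}^{(t)}&=A_{t-1}\mathbf{P}\mathbf{v}^{(t-1)}+a_t\mathbf{w}^{(t)} .
\end{aligned}
\end{equation}
For $t=1$, the second line is replaced by
$\mathbf{q}^{(1)}=\nabla F(\mathbf{u}^{(1)})=\nabla F(\mathbf{x}^{(0)})$.

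\begin{assumption}\label{as:G}
The set $\mathcal{X}$ has finite diameter $G$.
\end{assumption}

\begin{theorem}\label{thm:adda}
Let Assumptions \ref{as:f}--\ref{as:G} hold. Then, for every $a>0$ and $t\ge1$,
\begin{align}
f(\bar v^{(t)})-f(x^*)&\le\frac{d(x^*)}{A_t}
+\frac{a}{(1-\beta)^2A_t}\Big(7LG^2t+\frac{2G\pi}{\sqrt n}\Big),\label{addarate}\\
\sum_{i=1}^n\norm{v_i^{(t)}-\bar v^{(t)}}^2
&\le\frac{2anG^2}{(1-\beta)^2A_t}.\label{addacons}
\end{align}
\end{theorem}

\begin{proof}
See Appendix \ref{app:adda}.
\end{proof}

\textbf{i) The original statement.} Let
\[
C_p=\Big\lceil\frac3{1-\beta}\Big\rceil\sqrt nG,\qquad
C_g=2L\Big\lceil\frac3{1-\beta}\Big\rceil\frac{\sqrt nG+C_p}{1-\beta},\qquad
B=\frac{2G(LC_p+C_g)}{\sqrt n}+\frac{6LC_p^2}{n}.
\]
For $a\le1/(6L)$, \cite[Theorem~2]{source} asserts that
\begin{equation}\label{printed}
f(\bar v^{(t)})-f(x^*)\le\frac{d(x^*)+tB}{A_t},\qquad
\norm{v_i^{(t)}-\bar v^{(t)}}^2\le\frac{2aC_p}{A_t}.
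\end{equation}
The proof given there leads instead to
\begin{equation}\label{corrected}
f(\bar v^{(t)})-f(x^*)\le\frac{d(x^*)+atB}{A_t},\qquad
\norm{v_i^{(t)}-\bar v^{(t)}}^2\le\frac{2aC_p^2}{A_t}.
\end{equation}
In addition, the proof of \cite[Lemma~8]{source} starts its recursion from zero
tracking error at time $0$. At time $1$ this amounts to the unstated hypothesis
\begin{equation}\label{tacit}
\pi\le2L(\sqrt nG+C_p).
\end{equation}
Section \ref{sec:example} shows that the factor $a$, the square on $C_p$, and some
dependence on $\pi$ are all necessary.

\textbf{ii) Recovering the corrected statement.} The definitions give
\[
C_p^2\ge\frac{9nG^2}{(1-\beta)^2},\qquad
B\ge\frac{54LG^2}{(1-\beta)^2}+\frac{2GC_g}{\sqrt n},\qquad
(1-\beta)^2C_g\ge6L(\sqrt nG+C_p).
\]
Hence \eqref{addacons} always implies the second bound in \eqref{corrected}, and
\eqref{addarate} implies the first whenever $\pi\le(1-\beta)^2C_gt$. This holds
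for all $t\ge1$ under \eqref{tacit}. If also $a\le1$, the first bound in
\eqref{printed} follows. Finally, $B$ has order $(1-\beta)^{-3}$, whereas
\eqref{addarate} has the order $(1-\beta)^{-2}$ announced in \cite{source}.

\section{Example}\label{sec:example}

Take $n=2$, $\mathcal{X}=[-10,10]$ and $d(x)=x^2/2$, and let all entries of $P$
equal $1/2$, so that $\beta=0$. For $K\ge30$, let
\[
f_1(x)=L\big(x^2/2+3Kx\big),\qquad f_2(x)=L\big(x^2/2-Kx\big),\qquad
a=\frac1{6L}.
\]
Then $x^*=-10$, $A_1=1/(3L)$, $C_p=60\sqrt2$, $B=43200L$ and $\pi=2\sqrt2KL$. The
first step of ADDA projects $-K$ and $K/3$ onto $\mathcal{X}$, so
$v_1^{(1)}=-10$, $v_2^{(1)}=10$ and $\bar v^{(1)}=0$. At $t=1$, the two claims in
\eqref{printed} reduce to
\[
10K-50\le150+129600L\qquad\text{and}\qquad100\le60\sqrt2 .
\]
The second is false. The first fails for $K=30$ and $L=10^{-4}$, although
\eqref{tacit} then holds, so the factor $a$ cannot be dropped. It also fails for
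$L=1$ and large $K$, as would any bound that does not depend on $K$. Among the
constants above, only $\pi$ does.

\section{Conclusion}

The convergence theorems for DDA and ADDA depend on the tracking errors only
through sums over time. Bounding those sums directly gives short proofs, justifies
the stated step sizes for DDA, and removes the step-size restriction for ADDA. We
have treated only fixed networks and a common constraint set. The random networks
and composite objectives of \cite{stochastic} are natural next cases.

\appendices

\section{Roadmap for the Proofs}

Each theorem is proved from \eqref{threepoint}, \eqref{contraction} and Lemma
\ref{lem:da} alone. Theorem \ref{thm:dda} rests on three scalar inequalities: the
two in \eqref{loop} and the descent inequality \eqref{descent}. Corollary
\ref{cor:local} reuses the bounds they give. Theorem \ref{thm:adda} is independent
of both, with \eqref{loop2} taking the place of \eqref{loop}.

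\section{Proof of Theorem \ref{thm:dda}}\label{app:dda}

Fix $t\ge1$, write $\mathbf{y}^{(\tau)}=\one\otimes y^{(\tau)}$, and define
$Z,S,Y\ge0$ by
\[
Z^2=a^2\sum_{\tau=0}^t\norm{\Pi\mathbf{z}^{(\tau)}}^2,\qquad
S^2=\sum_{\tau=0}^t\norm{\Pi\mathbf{s}^{(\tau)}}^2,\qquad
Y^2=\sum_{\tau=1}^t\norm{\mathbf{y}^{(\tau)}-\mathbf{y}^{(\tau-1)}}^2 .
\]
Condition \eqref{stepsize} says precisely that $(1-\beta)^2-2aL\beta>0$ and
$\gamma>0$. We also use the inequality $2\kappa^2\le\nu$, with $\kappa$ as in
\eqref{kappa}. It involves no iterates and is checked in Step 3.

\emph{Step 1: Consensus.} Since $\nabla d^*$ is $1$-Lipschitz,
\begin{equation}\label{xy}
\norm{\mathbf{x}^{(\tau)}-\mathbf{y}^{(\tau)}}\le a\norm{\Pi\mathbf{z}^{(\tau)}} .
\end{equation}
Apply $\Pi$ to \eqref{dda}. By \eqref{contraction}, Assumption \ref{as:f} and
\eqref{xy}, for $\tau\ge1$,
\begin{align*}
\norm{\Pi\mathbf{z}^{(\tau)}}
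&\le\beta\norm{\Pi\mathbf{z}^{(\tau-1)}}+\beta\norm{\Pi\mathbf{s}^{(\tau-1)}},\\
\norm{\Pi\mathbf{s}^{(\tau)}}
&\le\beta\norm{\Pi\mathbf{s}^{(\tau-1)}}
+L\big(\norm{\mathbf{y}^{(\tau)}-\mathbf{y}^{(\tau-1)}}
+a\norm{\Pi\mathbf{z}^{(\tau)}}+a\norm{\Pi\mathbf{z}^{(\tau-1)}}\big).
\end{align*}
At $\tau=0$ the left sides equal $0$ and $\pi$. Taking Euclidean norms over
$\tau=0,\dots,t$ and using the triangle inequality in $\mathbb{R}^{t+1}$, we get
\begin{equation}\label{loop}
Z\le\beta Z+a\beta S,\qquad S\le\pi+\beta S+L(Y+2Z).
\end{equation}
Eliminating $S$ gives $(1-\beta)^2Z\le a\beta(\pi+LY+2LZ)$, that is,
$Z\le\kappa(Y+\pi/L)$. As $2\kappa^2\le\nu$,
\begin{equation}\label{consensus}
Z^2\le\nu\big(Y^2+\pi^2/L^2\big).
\end{equation}

\emph{Step 2: Descent.} Because $\mathbf{P}$ preserves means, \eqref{dda} and its
initialization give
\begin{equation}\label{means}
\bar z^{(\tau)}-\bar z^{(\tau-1)}=\bar s^{(\tau-1)}
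=\frac1n\sum_{i=1}^n\nabla f_i(x_i^{(\tau-1)}).
\end{equation}
Sum \eqref{threepoint} over $\tau=1,\dots,t$ with
$(y,y',\mathbf{x})=(y^{(\tau)},x^*,\mathbf{x}^{(\tau-1)})$. The inner products are
bounded by \eqref{da} with $\zeta^{(\tau)}=a\bar z^{(\tau)}$. For the quadratic
terms, \eqref{xy} gives
$\sum_{\tau=1}^t\norm{\mathbf{y}^{(\tau)}-\mathbf{x}^{(\tau-1)}}^2\le2Y^2+2Z^2$.
Therefore
\begin{equation}\label{descent}
0\le na\sum_{\tau=1}^t\big(f(y^{(\tau)})-f(x^*)\big)
\le nd(x^*)-\frac{Y^2}{2}+aL(Y^2+Z^2)\le nC-\gamma Y^2,
\end{equation}
where the last step is \eqref{consensus}. Convexity of $f$ now gives the first
bound in \eqref{ddarate}. From \eqref{descent} and \eqref{consensus} we also read
off
\begin{equation}\label{energy}
Y^2\le nC/\gamma,\qquad Z^2\le D .
\end{equation}
By convexity of $\norm{\cdot}^2$ and \eqref{xy}, we have
$t\sum_i\norm{\tilde x_i^{(t)}-\tilde y^{(t)}}^2\le Z^2$, which gives the second
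bound.

\emph{Step 3: The constant.} The nonnegative $2\times2$ matrix $\mathbf{M}$ has
real eigenvalues $\rho\ge\lambda$, and
\[
(1-\rho)(1-\lambda)=\det(I-\mathbf{M})=(1-\beta)^2-2aL\beta>0 .
\]
The two factors have sum $2(1-\beta)-aL\beta\ge\det(I-\mathbf{M})>0$. Hence
$\rho<1$, and
\[
(1-\lambda)^2\ge(\rho-\lambda)^2=(aL\beta)^2+4aL\beta(\beta+1)\ge8aL\beta^2 .
\]
We have $aL<1/(2\nu)$ by \eqref{stepsize}, and $1/(1-\rho)\le9\nu/4$ by the
definition of $\nu$. Thus
\[
2\kappa^2=\frac{2(aL\beta)^2}{(1-\rho)^2(1-\lambda)^2}
\le\frac{aL}{4(1-\rho)^2}\le\frac{81}{128}\,\nu\le\nu ,
\]
as required. \qed

\section{Proof of Corollary \ref{cor:local}}\label{app:local}

Apply \eqref{da} to each agent with $\zeta^{(\tau)}=az_i^{(\tau)}$, and sum over
$i$. By \eqref{means},
\[
\mathbf{z}^{(\tau)}-\mathbf{z}^{(\tau-1)}
=\bar{\mathbf{s}}^{(\tau-1)}+\Pi(\mathbf{z}^{(\tau)}-\mathbf{z}^{(\tau-1)}),
\]
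and the last term is orthogonal to $\mathbf{y}^{(\tau)}-\one\otimes x^*$. With
\eqref{xy} and the Cauchy--Schwarz inequality, this gives
\[
a\sum_{\tau=1}^t\sum_{i=1}^n\ip{\bar s^{(\tau-1)}}{x_i^{(\tau)}-x^*}
\le nd(x^*)-a\sum_{\tau=1}^t
\ip{\Pi(\mathbf{z}^{(\tau)}-\mathbf{z}^{(\tau-1)})}
{\mathbf{x}^{(\tau)}-\mathbf{y}^{(\tau)}}
\le nd(x^*)+2Z^2 .
\]
Inserting $y^{(\tau)}$ and $y^{(\tau-1)}$ between $x_i^{(\tau)}$ and
$x_j^{(\tau-1)}$ shows that
\[
\frac1n\sum_{\tau=1}^t\sum_{i,j=1}^n\norm{x_i^{(\tau)}-x_j^{(\tau-1)}}^2
\le3(2Z^2+Y^2).
\]
Now sum \eqref{threepoint} over $i$ and $\tau$ with
$(y,y',\mathbf{x})=(x_i^{(\tau)},x^*,\mathbf{x}^{(\tau-1)})$. Since $aL<1/2$,
\[
a\sum_{\tau=1}^t\sum_{i=1}^n\big(f(x_i^{(\tau)})-f(x^*)\big)
\le nd(x^*)+4Z^2+Y^2 .
\]
The claim follows from \eqref{energy} and convexity of $f$. \qed

\section{Proof of Theorem \ref{thm:adda}}\label{app:adda}

Put $h=1/(1-\beta)$ and $R=\sqrt nG$. For $\tau\ge1$ we have
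\[
\beta h+1=h,\qquad a_\tau^2\le2aA_\tau,\qquad
a_{\tau+1}=a_\tau+a\le\tfrac32a_\tau .
\]
By convexity, the iterates $\mathbf{u}^{(\tau)}$, $\mathbf{v}^{(\tau)}$,
$\mathbf{w}^{(\tau)}$ and their stacked means lie in $\mathcal{X}^n$, which has
diameter $R$.

\emph{Step 1: Consensus.} Let
$\mathbf{r}^{(\tau)}=A_{\tau-1}\mathbf{P}\Pi\mathbf{v}^{(\tau-1)}$. From
\eqref{adda} and its average
$A_\tau\bar v^{(\tau)}=A_{\tau-1}\bar v^{(\tau-1)}+a_\tau\bar w^{(\tau)}$,
\begin{align*}
A_\tau(\mathbf{v}^{(\tau)}-\bar{\mathbf{v}}^{(\tau)})
&=\mathbf{r}^{(\tau)}+a_\tau(\mathbf{w}^{(\tau)}-\bar{\mathbf{w}}^{(\tau)}),\\
A_\tau(\mathbf{u}^{(\tau)}-\bar{\mathbf{v}}^{(\tau)})
&=\mathbf{r}^{(\tau)}+a_\tau(\mathbf{w}^{(\tau-1)}-\bar{\mathbf{w}}^{(\tau)}),\\
A_\tau(\mathbf{u}^{(\tau)}-\bar{\mathbf{v}}^{(\tau-1)})
&=\mathbf{r}^{(\tau)}+a_\tau(\mathbf{w}^{(\tau-1)}-\bar{\mathbf{v}}^{(\tau-1)}).
\end{align*}
If $\norm{\mathbf{r}^{(\tau)}}\le\beta hRa_\tau$, each right side has norm at most
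$hRa_\tau$. The first line and \eqref{contraction} then give
$\norm{\mathbf{r}^{(\tau+1)}}\le\beta hRa_{\tau+1}$. Since $\mathbf{r}^{(1)}=0$,
induction yields, for all $\tau\ge1$,
\begin{equation}\label{close}
\max\big\{\norm{\mathbf{v}^{(\tau)}-\bar{\mathbf{v}}^{(\tau)}},\,
\norm{\mathbf{u}^{(\tau)}-\bar{\mathbf{v}}^{(\tau)}},\,
\norm{\mathbf{u}^{(\tau)}-\bar{\mathbf{v}}^{(\tau-1)}}\big\}
\le\frac{hRa_\tau}{A_\tau}.
\end{equation}
Squaring proves \eqref{addacons}. Comparing $\mathbf{u}^{(\tau)}$ and
$\mathbf{u}^{(\tau+1)}$ with $\bar{\mathbf{v}}^{(\tau)}$ also gives
\begin{equation}\label{du}
a_{\tau+1}\norm{\mathbf{u}^{(\tau+1)}-\mathbf{u}^{(\tau)}}
\le hR\Big(\frac{3a_\tau^2}{2A_\tau}+\frac{a_{\tau+1}^2}{A_{\tau+1}}\Big)\le5ahR .
\end{equation}

\emph{Step 2: Tracking.} The errors $e_\tau=\norm{\Pi\mathbf{q}^{(\tau)}}$ satisfy
$e_1=\pi$ and
$e_{\tau+1}\le\beta e_\tau+L\norm{\mathbf{u}^{(\tau+1)}-\mathbf{u}^{(\tau)}}$.
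Let $E=\sum_{\tau=1}^te_\tau$ and $Q=\sum_{\tau=1}^ta_\tau e_\tau$. Sum the
recursion once with weights $1$, using the diameter bound, and once with weights
$a_{\tau+1}=a_\tau+a$, using \eqref{du}:
\begin{equation}\label{loop2}
E\le\pi+\beta E+tLR,\qquad Q\le2a\pi+\beta(Q+aE)+5ahtLR .
\end{equation}
Thus $E\le h(\pi+tLR)$. Since $2+\beta h\le2h$, it follows that
\begin{equation}\label{Q}
Q\le ah^2(2\pi+6tLR).
\end{equation}

\emph{Step 3: Descent.} Let $\delta_\tau=f(\bar v^{(\tau)})-f(x^*)$. As
$\mathbf{P}$ preserves means,
$\bar q^{(\tau)}=\frac1n\sum_i\nabla f_i(u_i^{(\tau)})$. Take
$y=\bar v^{(\tau)}$ and $\mathbf{x}=\mathbf{u}^{(\tau)}$ in \eqref{threepoint},
and add the cases $y'=\bar v^{(\tau-1)}$ and $y'=x^*$ with weights $A_{\tau-1}$
and $a_\tau$:
\begin{align*}
A_\tau\delta_\tau-A_{\tau-1}\delta_{\tau-1}
&\le a_\tau\ip{\bar q^{(\tau)}}{\bar w^{(\tau)}-x^*}
+\frac{LA_\tau}{2n}\norm{\mathbf{u}^{(\tau)}-\bar{\mathbf{v}}^{(\tau)}}^2\\
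&\le\frac1n\sum_{i=1}^na_\tau\ip{q_i^{(\tau)}}{w_i^{(\tau)}-x^*}
+\frac Rn\,a_\tau e_\tau+aLh^2G^2 .
\end{align*}
The second line uses \eqref{close} and the identity
$n\ip{\bar q}{\bar w-x^*}
=\ip{\mathbf{q}-\Pi\mathbf{q}}{\mathbf{w}-\one\otimes x^*}$.
Sum over $\tau=1,\dots,t$ and apply \eqref{da} to each agent with
$\zeta^{(\tau)}=\sum_{k=1}^\tau a_kq_i^{(k)}$. Together with \eqref{Q}, this gives
\[
A_t\delta_t\le d(x^*)+\frac{RQ}{n}+taLh^2G^2
\le d(x^*)+ah^2\Big(7LG^2t+\frac{2G\pi}{\sqrt n}\Big),
\]
which is \eqref{addarate}. \qed

\end{document}
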